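# Collective Width Collapse for Independent Softmax Attention Sessions

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $B$ attention sessions share $s$ parameters and each has $p$ of its own, they can be stored in $s+Bp$ continuous coordinates instead of $B(s+p)$. We show that the same saving can occur when the sessions share nothing. For any fixed integer ratio $s/p$ and any bound on $B$, we construct compact families of attention states in which one session needs exactly $s+p$ coordinates, while $B$ independently chosen sessions need at most $s+Bp+O(1)$. Any prescribed number of independent sessions can therefore cost only $1+\eta$ times as much as one. This is the largest possible failure of a direct-sum theorem for continuous nonlinear widths. At the cost of a factor of two, the result holds for constant-output histories, with the lower bound at a macroscopic error and the upper bound at an arbitrarily small one. For Urysohn width it holds without that factor. The proof combines dithered quantization with nilpotent elements of the stable homotopy groups of spheres. We also show that the per-session cost of every exchangeable collective model, including models with unknown shared subspaces, is determined by its independent submodels.

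## I. Introduction

A transformer server keeps one attention state for each open session. For a history of keys $k_i$ and values $v_i$, the state is the pair

$$
N(q)=\sum_i v_i e^{q^\top k_i},\qquad D(q)=\sum_i e^{q^\top k_i},
$$

and its current output is $N/D$. Compressing several states together is usually justified by something they have in common, such as a prefix. He and Yu [1] quantified this using the continuous widths of [2]. Their families with $s$ shared and $p$ private parameters have collective gain $B(s+p)/(s+Bp)$.

This leaves a more basic question: *does collective gain require shared information, or can independent sessions be stored together far more cheaply than apart?*

The standard tools suggest that sharing is required. Lower bounds from the Borsuk–Ulam theorem on a parameter ball add over independent sessions, and so do lower bounds from cohomology over a field. In the limit of zero error, every finite-dimensional compactum satisfies $\dim X^B\ge B(\dim X-1)+1$ [3]. We show that at positive error no comparable inequality holds.

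**Primary results and supporting results.**

- **Primary results.** Independent sessions from a single family attain the shared–private bound $s+Bp$ up to an additive constant, although one session needs exactly $s+p$ coordinates (Theorem 6). The supremum of the gain over such families is therefore exactly $B$, for every $B$ (Corollary 7). A second form of the theorem uses only hidden mass and allows arbitrarily small error.
- **Supporting results.** Every exchangeable collective model reduces, to first order in $B$, to independent sessions (Theorem 1). This answers the unknown-subspace question in [1, Open Problem (i)] at the level of rates. The topological core of the main theorem is Proposition 3.

**Mechanism.** A state can be encoded with about $p$ numbers once the encoder has a suitable *address*, for example a dither for a quantization grid. Each state has at most $j=s/p$ bad addresses. No continuous rule avoids them all, so a single session must sometimes be encoded at $j+1$ addresses.

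We attach a small amount of side information to each state, in such a way that each unavoidable bad address contributes one factor of a stable homotopy class $f$. We choose $f$ with $f^j\ne0$ and $f^{j+1}=0$. The first relation makes the side information useless for one session. The second lets a joint encoder meet at most $j$ bad addresses across all sessions, so $B+j$ encodings suffice.

**Scope and attribution.** The metric, the collective accounting and the orthogonal-axis histories come from [1]. The published homotopy theory we use is stated in Section III-A. Our families are constructed for the purpose, and the constants are very large. We count continuous coordinates and claim no saving in bits.

## II. States, Codes, and Collective Models

### A. States and Codes

Fix a compact query set $\mathcal Q$ and $M>0$. A state is a continuous pair $S=(N,D)$ on $\mathcal Q$ with $D>0$ and $\|N\|\le MD$. The append metric is

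$$
d_{\mathcal Q}(S,\hat S)=\sup_{q\in\mathcal Q,\ t\ge0,\ \|g\|\le M}
\left\|\frac{N(q)+tg}{D(q)+t}-\frac{\hat N(q)+tg}{\hat D(q)+t}\right\|.
$$

Put $e=\sup_q\|N/D-\hat N/\hat D\|$ and $\delta=\sup_q|\log(\hat D/D)|$. By [1, Proposition 4 and Section III-D],

$$
e\le d_{\mathcal Q}(S,\hat S)\le e+2M\tanh(\delta/4),\tag{1}
$$

with equality on the right when both outputs are the scalar constant $M$.

**Definition 1 (Codes and gain).** An $\varepsilon$-code for a set $\mathcal J$ of tuples of states consists of a continuous encoder $\mathcal J\to\mathbb R^R$ and an arbitrary decoder that recovers every state within $\varepsilon$. Let $R(\mathcal J,\varepsilon)$ be the least such $R$. For $B$ independent sessions from a family $\mathcal F$, set

$$
r_{\rm ind}(\varepsilon)=R(\mathcal F,\varepsilon),\qquad
R_{\rm joint}(\varepsilon)=R(\mathcal F^B,\varepsilon),\qquad
G_C=\frac{B\,r_{\rm ind}}{R_{\rm joint}}.
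$$

Freezing all sessions but one gives $R_{\rm joint}\ge r_{\rm ind}$. Hence $G_C\le B$.

We will use the orthogonal-axis histories of [1, Theorem 15]. Let $L\ge2$, and let $\mathcal Q\subset\mathbb R^L$ be the ball of radius $Q$. For $\theta\in\mathbb R^L$, the history $S_\theta$ has keys $(Q^{-1}\log(L-1)+\theta_i)e_i$, and all its values equal $M$. Its mass at $Qe_i$ is $(L-1)(e^{Q\theta_i}+1)$. With $\varepsilon_{\rm orth}=M\tanh(Qa/4)$, formula (1) gives

$$
d_{\mathcal Q}(S_\theta,S_{\theta'})\le\tfrac12MQ\|\theta-\theta'\|_\infty,\tag{2}
$$

$$
d_{\mathcal Q}(S_\theta,S_{\theta'})\ge2\varepsilon_{\rm orth}
\quad\text{if }\theta_i=a\text{ and }\theta'_i=-a\text{ for some }i.\tag{3}
$$

### B. Unknown Shared Structure

**Definition 2 (Collective model).** A collective model on a compact family $\mathcal X$ is a sequence of nonempty closed sets $\mathcal J_B\subset\mathcal X^B$ that is preserved by permuting and deleting sessions. A nonempty closed $\mathcal F\subset\mathcal X$ is *free* if $\mathcal F^B\subset\mathcal J_B$ for all $B$. The rate of the model is

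$$
\varrho(\mathcal J,\varepsilon)=\lim_{B\to\infty}R(\mathcal J_B,\varepsilon)/B.
$$

We write $\varrho(\mathcal F,\varepsilon)$ for the rate of the model $(\mathcal F^B)_B$.

The limit exists by subadditivity. It is finite for $\varepsilon>0$, since the distances to a finite $\varepsilon$-net form an $\varepsilon$-code.

**Theorem 1 (Reduction to independent sessions).** *For every collective model and $0<\varepsilon<\varepsilon'$,*

$$
\sup_{\mathcal F\ \mathrm{free}}\varrho(\mathcal F,\varepsilon')
\le\varrho(\mathcal J,\varepsilon')
\le\sup_{\mathcal F\ \mathrm{free}}\varrho(\mathcal F,\varepsilon).
$$

*Proof.* The first inequality follows from inclusion. Let $\varrho_*$ exceed the last supremum.

*Step 1 (Extension to neighborhoods).* For each free $\mathcal F$, choose $b$ and an $\varepsilon$-code $(E,G)$ for $\mathcal F^b$ of length at most $\varrho_*b$. Extend $E$ continuously to $\mathcal X^b$.

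On a small enough neighborhood of $\mathcal F^b$, each fiber of $E$ lies within $\varepsilon'$ of a single value of $G$. Otherwise, take offending fibers in shrinking neighborhoods, over codes converging to some $z$. Pick from each a point farther than $\varepsilon'$ from $G(z)$. A limit point lies in $\mathcal F^b$, has code $z$, and is decoded with error at least $\varepsilon'$, a contradiction.

So $E$ encodes $U_{\mathcal F}^b$ with error $\varepsilon'$, for some open $U_{\mathcal F}\supset\mathcal F$. Choose an open $O_{\mathcal F}\supset\mathcal F$ with closure in $U_{\mathcal F}$, as a finite union of members of a fixed countable base.

*Step 2 (Finitely many types).* There are free $\mathcal F_1,\dots,\mathcal F_T$ and a constant $K$ such that every tuple of the model has all but $K$ of its sessions in one $O_{\mathcal F_t}$.

Suppose not. List the countably many sets $O_{\mathcal F}$. Choose tuples $x^n$ of length greater than $n$, with more than $n$ sessions outside each of the first $n$ sets. Along a subsequence, the number of sessions in each basic set is bounded or tends to infinity. Let $\mathcal F$ be the complement of the union of the basic sets with bounded count. It is nonempty by compactness.

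Every tuple from $\mathcal F$ is a limit of permuted subtuples of the $x^n$, so $\mathcal F$ is free. But finitely many basic sets with bounded count cover $\mathcal X\setminus O_{\mathcal F}$. This contradicts the choice of $x^n$.

*Step 3 (Time sharing).* By concatenating and padding, give the encoders $E_t$ a common block length $b$ and a common code length at most $\varrho_*b$. Let $E_0$ be an $\varepsilon'$-encoder for $\mathcal X^b$. Choose continuous $\chi_t:\mathcal X\to[0,1]$, zero on $O_{\mathcal F_t}$ and one off $U_{\mathcal F_t}$. For $x\in\mathcal J_{nb}$, define a probability vector by

$$
\lambda_t\propto\Big(K+1-\sum_i\chi_t(x_i)\Big)_+.
$$

Cut $[0,n]$ into consecutive intervals of lengths $n\lambda_t$. Let $\lambda_{ht}$ be the length of the overlap of the $t$-th interval with $[h-1,h]$. For the $h$-th block $x^{(h)}$, put

$$
\omega_h=1-\max_t\lambda_{ht}+\sum_t\lambda_{ht}\sum_{i\in\text{block }h}\big(\chi_t(x_i)-\tfrac12\big)_+.
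$$

At most $K'=T+2T(K+1)$ of these numbers are nonzero.

Store $\lambda$ and the $n$ vectors $\sum_t\lambda_{ht}E_t(x^{(h)})$. They decode every block with $\omega_h=0$. Also store the image of the sequence $(\omega_h,\omega_hE_0(x^{(h)}))_h$ under a Vandermonde matrix with $2K'$ rows. This matrix is injective on $K'$-sparse sequences, so the other blocks can be decoded too. The total length is at most $\varrho_*nb+O(1)$. ∎

For example, let $\mathcal J_B=\bigcup_\phi\mathcal F_\phi^B$. Here the unknown shared prefix, frame or subspace $\phi$ ranges over a compact set, and the relation $S\in\mathcal F_\phi$ is closed. By the finite intersection property, every free family lies in some $\mathcal F_\phi$. So, up to an arbitrarily small change of tolerance, the rate is the same as if $\phi$ were public. What remains is to understand independent sessions.

## III. Nilpotent Obstructions

### A. Inputs from Homotopy Theory

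Fix an odd prime $\ell$. Stable homotopy groups and stable cohomotopy groups $\pi_{\rm st}^*$ are localized at $\ell$ throughout.

**(H1) Nilpotent classes.** The class $\beta_1$ in the stable stem of even degree $2\ell(\ell-1)-2$ satisfies $\beta_1^{\ell-1}\ne0$ [4]. It is nilpotent [5].

**(H2) The Goodwillie tower.** A simply connected pointed finite complex $Z$ maps naturally to a tower $P_tZ$, by maps whose connectivity tends to infinity. The first stage is $\Omega^\infty\Sigma^\infty Z$. The fiber of $P_tZ\to P_{t-1}Z$ is $\Omega^\infty\mathbb D_tZ$, where

$$
\mathbb D_tZ=(\partial_t\wedge Z^{\wedge t})_{h\Sigma_t}
$$

and $\partial_t$ is a wedge of $(t-1)!$ spheres of dimension $1-t$ [6], [7]. If $Z$ is an odd-dimensional sphere and $1<t<\ell$, then $\mathbb D_tZ$ is $\ell$-locally trivial [8].

**(H3) Euler classes** [9]. A stably trivialized vector bundle has a natural, multiplicative Euler class in stable cohomotopy. A nowhere-zero section over a subspace lifts it to a relative class. If the base is obtained from the subspace by attaching one cell, this relative class is the stabilized obstruction to extending the section. The same holds after fiberwise localization [10].

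Let $m$ be even and $f:S^{m+\nu}\to S^m$. We also write $f$ for its stable class. Over $Y_h=(S^{m+\nu})^h$, let $\xi_h$ be the product of $h$ copies of $f^*TS^m$. Its fiber at $y$ is $\prod_i f(y_i)^\perp$. The bundle $TS^m$ is stably trivial and has Euler number $2$, so

$$
e(\xi_h)=\pm(2f)^h\,[Y_h],\tag{4}
$$

where $[Y_h]$ is the class of the collapse onto the top cell. That cell splits off stably. Hence external multiplication by $[Y_h]$ is injective on the stable cohomotopy of every finite pair.

### B. Tuples with Few Zero Entries

Let $1\le j<J<\ell$, and let $m\ge J(\nu+1)+2$ be even. Put

$$
Z=\{(x_1,\dots,x_J)\in(\mathbb R^m)^J:\text{ at most }j\text{ of the }x_i\text{ are zero}\}.
$$

The group $G=\{\pm1\}^J\rtimes\Sigma_J$ acts on $Z$. Permutations reorder the entries, and the $i$-th sign $\rho_i$ reflects the last coordinate of $x_i$. The action fixes the base point $(e_1,\dots,e_1)$, and $|G|$ is prime to $\ell$.

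**Lemma 2 (Symmetric homotopy classes).** *For nonempty $I\subset\{1,\dots,J\}$, let $\Pi_I$ consist of the classes in $\pi_{|I|(m+\nu)-1}(Z)_{(\ell)}$ that are fixed by $\Sigma_I$ and negated by every $\rho_i$ with $i\in I$. Then $\Pi_I=0$ unless $|I|=j+1$. In that case, projection maps $\Pi_I$ injectively into the stable homotopy of $(\mathbb R^m)^I\setminus\{0\}$.*

*Proof.* Homology has coefficients in $\mathbb F_\ell$.

*Step 1 (Homology of $Z$).* Consider the points of $(D^m)^J$ with at most $j$ entries in the interior of the disk. They form a $G$-invariant subspace whose inclusion in $Z$ is a homotopy equivalence. Give $D^m$ one cell in each of the dimensions $0$, $m-1$ and $m$.

The chain complex splits according to the set $K$ of entries that are not the $0$-cell. For $K\ne\emptyset$, the summand is a tensor product of acyclic two-term complexes, truncated to products containing at most $j$ cells of dimension $m$. Its homology $H_K$ therefore vanishes for $|K|\le j$. Otherwise $H_K$ lies in the span of the products with exactly $j$ such cells, in degree $|K|(m-1)+j$. We record three properties.

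- The reflection $\rho_i$ acts on $H_K$ by $-1$ if $i\in K$, and trivially otherwise.
- If $|K|\ge j+2$, each of those products contains two odd-dimensional cells, and exchanging them negates it. So $H_K$ has no nonzero $\Sigma_K$-invariants.
- If $|K|=j+1$, then $H_K$ is the top homology of $(\mathbb R^m)^K\setminus\{0\}\simeq S^{(j+1)m-1}$. The group $\Sigma_K$ acts trivially, because $m$ is even.

*Step 2 (The layers).* Put $d=|I|(m+\nu)$. The choice of $m$ gives

$$
(|I|+1)(m-1)>d.\tag{5}
$$

Let $\chi$ be the character of $\{\pm1\}^I\rtimes\Sigma_I$ that defines $\Pi_I$. Taking the $\chi$-part is exact on $\ell$-local modules, and it splits a summand off each $\ell$-local spectrum $\mathbb D_tZ$.

For $t>J$, the spectrum $\mathbb D_tZ$ is $d$-connected by (5). For $t\le J$, its homology consists of the $\Sigma_t$-coinvariants of

$$
\bigoplus_{K_1,\dots,K_t}H_*(\partial_t)\otimes H_{K_1}\otimes\dots\otimes H_{K_t}.
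$$

A term has degree at least $(m-1)\sum_h|K_h|$. It contributes to the $\chi$-part only if each $i\in I$ lies in an odd number of the $K_h$. In degrees at most $d$, inequality (5) then forces the $K_h$ to partition $I$.

The group $\Sigma_I$ permutes the summands indexed by unordered partitions. An invariant element has, in each summand, a component fixed by the stabilizer of that partition. The stabilizer contains $\prod_h\Sigma_{K_h}$, so by Step 1 all parts have size $j+1$. The stabilizer is then $\Sigma_{j+1}\wr\Sigma_t$, and its invariants are

$$
\Big(H_*(\partial_t)\otimes\widetilde H_*(S^{(j+1)m-1})^{\otimes t}\Big)^{\Sigma_t}
\cong H_*\big(\mathbb D_tS^{(j+1)m-1}\big).
$$

This vanishes for $t\ge2$, by (H2).

*Step 3 (Conclusion).* The layers are bounded below and of finite type. By the Hurewicz theorem, for $t\ge2$ the $\chi$-part of $\mathbb D_tZ$ has no homotopy in degrees at most $d$. Hence $\Pi_I$ injects into $\pi_{d-1}$ of the $\chi$-part of $\Sigma^\infty Z$.

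In degrees at most $d$, that summand has homology $H_I^{\Sigma_I}$. This is zero unless $|I|=j+1$. If $|I|=j+1$, projection to $(\mathbb R^m)^I\setminus\{0\}$ is a homology isomorphism in those degrees, and so an isomorphism on $\pi_{d-1}$. ∎

### C. Sections with Few Simultaneous Zeros

**Proposition 3 (At most $j$ simultaneous zeros).** *For all $1\le j<J$ there are a prime $\ell>J$, even numbers $m$ and $\nu$, and a semialgebraic map $f:S^{m+\nu}\to S^m$ with the following properties.*

1. *The class $f^j$ is nonzero in the $\ell$-local stable homotopy ring.*
2. *There are continuous maps $\sigma_1,\dots,\sigma_J:Y_J\to\mathbb R^{m+1}$ with $\sigma_i(y)\perp f(y_i)$, of which at most $j$ vanish at any point.*

*Proof.* *Step 1 (Choice of $f$).* Take a prime $\ell>\max\{J,j^2\}$. By (H1), there is a largest $h$ with $\beta_1^h\ne0$, and $h\ge j^2$. Put $f=\beta_1^{\lfloor h/j\rfloor}$, of even degree $\nu$. Since

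$$
j\lfloor h/j\rfloor\le h<(j+1)\lfloor h/j\rfloor,
$$

we have $f^j\ne0$ and $f^{j+1}=0$.

Take $m$ as in Section III-B. By Freudenthal's theorem, $f$ is represented by a suspension map $S^{m+\nu}\to S^m$. This map commutes with reflection of the suspension coordinate. So $G$ acts on $Y=Y_J$, and on the subbundle $\mathcal E\subset\xi_J$ of tuples with at most $j$ zero entries. Over a fixed point of $Y$, the fiber is the $G$-space $Z$. Property 2 asks for a section of $\mathcal E$.

*Step 2 (An $\ell$-local section).* Form the bundle $EG\times_G\mathcal E$ over $EG\times_GY$, and localize its fibers at $\ell$. The successive obstructions to a section lie in

$$
H^{d}\big(EG\times_GY;\pi_{d-1}(Z)_{(\ell)}\big)
=\big(H^{d}(Y)\otimes\pi_{d-1}(Z)_{(\ell)}\big)^G.
$$

The cohomology of $Y$ has one generator $y_I$, of degree $|I|(m+\nu)$, for each subset $I$. Permutations act on these generators without signs, and $\rho_i$ negates $y_I$ exactly when $i\in I$. So the coefficient $o_I$ of $y_I$ in an obstruction belongs to $\Pi_I$. By Lemma 2, it vanishes unless $|I|=j+1$.

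Suppose $|I|=j+1$, and restrict to the product $Y_{j+1}\subset Y$ of the factors in $I$. Then $o_I$ is the obstruction to extending a section over the top cell. Project that section to the localized sphere bundle of $\xi_{j+1}$. By (H3) and (4), the stabilized projection $\bar o_I$ satisfies

$$
\bar o_I\,[Y_{j+1}]=\pm(2f)^{j+1}[Y_{j+1}]=0.
$$

Hence $\bar o_I=0$, and Lemma 2 gives $o_I=0$. All obstructions vanish. Restricting to $Y$, we obtain a section of the fiberwise localization $\mathcal E_{(\ell)}$.

*Step 3 (Removing the localization).* The homotopy fiber of $\mathcal E\to\mathcal E_{(\ell)}$ is simply connected, and its homotopy groups are torsion groups without $\ell$-torsion. So the first obstruction to lifting our map $Y\to\mathcal E_{(\ell)}$ to $\mathcal E$ has finite order $q$ prime to $\ell$.

Let $\psi_q:Y\to Y$ be a product of maps of degree $q$. It multiplies $y_I$ by $q^{|I|}$, so precomposing with $\psi_q$ removes that obstruction. Repeat this at each of the finitely many stages. We obtain a map $Y\to\mathcal E$ covering $\psi_q$, for some $q$ prime to $\ell$.

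This is the required section for the composite of $f$ with a map of degree $q$. The composite has stable class $qf$, so property 1 persists. Finally, replace it by a homotopic semialgebraic map. The associated bundles are isomorphic. ∎

## IV. Side Information and Address Selection

In this section $C$ is a cube or a sphere, and $\Omega\subset\mathbb R^A$ is a compact convex semialgebraic set of addresses. Let $\Gamma\subset C\times\Omega$ be closed. We call the points of its fiber $\Gamma(w)$ the *bad addresses* of $w$, and we assume

$$
|\Gamma(w)|\le j\qquad\text{for all }w\in C.\tag{6}
$$

Write $SP^j(\Omega)=\Omega^j/\Sigma_j$ for the space of unordered $j$-tuples.

**Lemma 4 (Continuous listing of bad addresses).** *For every $\delta>0$ there is a continuous semialgebraic map $\Lambda:C\to SP^j(\Omega)$ such that every bad address of $w$ lies within $\delta$ of a point of $\Lambda(w)$.*

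*Proof.* Set $\delta_{q+1}=j(\delta_0+2\delta_q)$, with $\delta_0>0$ so small that $2\delta_{\dim C+1}\le\delta$. For a simplex $\tau$ of a semialgebraic triangulation of $C$, let $\Gamma_\tau$ be the set of addresses that are bad somewhere on a simplex containing $\tau$. Since $\Gamma$ is closed, for a fine enough triangulation each $\Gamma_\tau$ is covered by $j$ balls of radius $\delta_0$.

For $\dim\tau=q$, keep those balls that meet $\Gamma_\tau$ and enlarge their radii by $2\delta_q$. Repeatedly replace two intersecting balls by one containing both, of radius at most the sum of theirs. This gives at most $j$ disjoint closed balls of radius at most $\delta_{q+1}$. They cover $\Gamma_\tau$, and each contains the $2\delta_q$-ball about a point of $\Gamma_\tau$. Let $V_\tau\subset SP^j(\mathbb R^A)$ consist of the tuples that meet every one of these balls.

The set $V_\tau$ is contractible. Indeed, a homotopy of $\mathbb R^A$ that shrinks each ball within itself to its center deforms $V_\tau$ into the set of tuples containing all the centers. The remaining points can then be moved to the origin.

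If $\tau'$ is a proper face of $\tau$, then $\Gamma_{\tau'}\supset\Gamma_\tau$, and the balls of $\tau'$ have radius at most $\delta_q$. So each ball of $\tau$ contains a ball of $\tau'$, and $V_{\tau'}\subset V_\tau$.

Extend over the simplices in order of dimension, using semialgebraic contractions. This gives a map sending each $\tau$ into $V_\tau$. Compose it with the nearest-point projection onto $\Omega$. ∎

**Proposition 5 (Side information).** *For all $j\ge1$ and $B_0\ge2$ there are integers $A,A'$, a prime $\ell$, and an address set $\Omega\subset\mathbb R^A$ with the following property. For every $C$ and $\Gamma$ satisfying (6), there is a compact semialgebraic set $X\subset C\times[-1,1]^{A'}$ such that:*

1. *The projection $w:X\to C$ pulls the generator of $\pi_{\rm st}^{\dim C}(C,\partial C)$ back to a nonzero class of the pair $(X,w^{-1}\partial C)$.*
2. *For $B\le B_0$ there is a continuous header $X^B\to\mathbb R^{BA}$ that continuously determines addresses $u_{b,t}\in\Omega$ and weights $\omega_{b,t}\in[0,1]$, for $1\le b\le B$ and $0\le t\le j$. At every point, at most $B+j$ weights are positive, and each session $b$ has an address of weight one that is not bad for $w_b$.*

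*Proof.* *Construction.* Apply Proposition 3 with $J=jB_0$. Index the sections as $\sigma_{b,i}$, with $b\le B_0$ and $i\le j$, and scale them to have norm at most $1/2$. By compactness, there is $\gamma\in(0,1/2)$ such that at every point at most $j$ of them have norm below $4\gamma$. Choose $c_0,\dots,c_j\in\mathbb R^{m+1}$ of norm at most $\gamma$, and $0<\delta<\gamma$, with $|c_t-c_{t'}|>2\delta$ for $t\ne t'$.

Let $\Omega$ be the product of $j$ unit balls of $\mathbb R^{m+1}$, so $A=j(m+1)$. Take $\Lambda$ from Lemma 4, and put

$$
\widetilde C=\{(w,z_1,\dots,z_j):(z_1,\dots,z_j)\text{ is an ordering of }\Lambda(w)\}.
$$

Write $z_{i,i}\in\mathbb R^{m+1}$ for the $i$-th block of $z_i$. Define

$$
X=\{(w,z,y)\in\widetilde C\times Y_j:\ z_{i,i}\in\mathbb R f(y_i)\text{ for all }i\le j\}.\tag{7}
$$

The side information $(z,y)$ has $A'=jA+j(m+\nu+1)$ coordinates.

*Part (1).* All groups below are relative to the preimage of $\partial C$. Let $\iota$ be the generator. By Proposition 3, $f^j\iota\ne0$.

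We have $C=\widetilde C/\Sigma_j$, and $j!$ is prime to $\ell$. By transfer [11, Ch. III], the cohomology of $C$ with $\ell$-local coefficients is the invariant part of that of $\widetilde C$. Taking invariants is exact, so the Atiyah–Hirzebruch spectral sequence gives the same statement for stable cohomotopy. In particular, the pullback $\tilde\iota$ satisfies $f^j\tilde\iota\ne0$.

Projecting each $z_{i,i}$ onto $f(y_i)^\perp$ defines a section of $\xi_j$ over $\widetilde C\times Y_j$ whose zero set is $X$. So $e(\xi_j)$ vanishes off $X$. If $\tilde\iota$ vanished on $X$, it would vanish on a neighborhood of $X$, and the product of the two classes would be zero. By (4), this would mean

$$
(2f)^j\,\tilde\iota\times[Y_j]=0.
$$

Multiplication by $[Y_j]$ is injective and $\ell$ is odd, so $f^j\tilde\iota=0$, a contradiction.

*Part (2).* The $y$-coordinates of the $B$ sessions, padded with constants if $B<B_0$, give a point of $Y_J$. The header is $(\sigma_{b,i})_{b\le B,\,i\le j}$ evaluated there. Let $\chi:[0,\infty)\to[0,1]$ be continuous, equal to one on $[0,2\gamma]$ and to zero on $[4\gamma,\infty)$. Set

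$$
u_{b,t}=(\sigma_{b,i}+c_t)_{i\le j},\qquad
\omega_{b,t}=\min\Big\{1,\Big(1-t+\sum_i\chi(|\sigma_{b,i}|)\Big)_+\Big\}.
$$

Session $b$ has at most $1+\#\{i:|\sigma_{b,i}|<4\gamma\}$ positive weights. The total is at most $B+j$.

Fix $b$, and let $h=\#\{i:|\sigma_{b,i}|\le2\gamma\}$. The addresses $u_{b,0},\dots,u_{b,h}$ have weight one. If $u_{b,t}$ is bad, it lies within $\delta$ of some $z_i$ of this session. By (7), $\sigma_{b,i}+c_t$ is then within $\delta$ of the line $\mathbb Rf(y_i)$. Since $\sigma_{b,i}$ is orthogonal to that line, $|\sigma_{b,i}|\le\gamma+\delta\le2\gamma$.

Thus only $h$ of the points $z_i$ can account for a bad address among the $u_{b,t}$. Each is within $\delta$ of at most one of them. One of the $h+1$ addresses of weight one is therefore not bad. ∎

## V. Collective Width Collapse

### A. The Shared–Private Law Without Sharing

**Theorem 6 (Collective gain for independent sessions).** *For all $j\ge1$ and $B_0\ge2$ there is a constant $c=c(j,B_0)$ such that the following hold for every integer $p\ge1$, with $s=jp$.*

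1. *There are a compact family of one-token histories with Euclidean values, and $\varepsilon_0<M$, such that for $\varepsilon_0\le\varepsilon<M$ and $B\le B_0$,*
$$
r_{\rm ind}(\varepsilon)=s+p,\qquad R_{\rm joint}(\varepsilon)\le s+Bp+c.\tag{8}
$$
2. *Let $Q,a>0$ and $0<\varepsilon_0<\varepsilon_{\rm orth}$. There are $L\le s+p+c$ and a compact semialgebraic set $\Theta\subset[-a,a]^L$ such that the constant-output family $\{S_\theta:\theta\in\Theta\}$ satisfies, for $\varepsilon_0\le\varepsilon<\varepsilon_{\rm orth}$ and $B\le B_0$,*
$$
r_{\rm ind}(\varepsilon)=s+p,\qquad R_{\rm joint}(\varepsilon)\le2(s+Bp+c).\tag{9}
$$
*Moreover, the joint encoder takes values in a polyhedron of dimension at most $s+Bp+c$.*

*Proof.* Take $A,A',\Omega$ from Proposition 5. Put

$$
n=s+p=(j+1)p,\qquad r=p+A+1,\qquad c=\max\{A',(B_0+j)(2A+1)\}.
$$

Then

$$
BA+(B+j)r\le s+Bp+c,\qquad (j+1)r>n+(j+1)A.\tag{10}
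$$

*General position.* In both parts we choose a polynomial map $\Phi$ of degree at most $j$ on $\mathbb R^A$. An address $u$ will be bad for $w$ when $\Phi(u)$ solves one of countably many systems of $r$ independent affine equations, each depending smoothly on $w$.

The values of $\Phi$ at $j+1$ distinct points can be prescribed freely. So requiring $j+1$ distinct addresses to be bad imposes $(j+1)r$ independent equations on $(\Phi,w,u_0,\dots,u_j)$. By (10), the solutions lie in countably many manifolds of smaller dimension than the space of polynomials. Their projection to that space has measure zero. Hence almost every $\Phi$ satisfies (6), and we fix such a $\Phi$.

*Part (1): the family.* Take $C=S^{n-1}$. Let $\Phi(u)$ be an $r\times n$ matrix, and call $u$ bad for $w$ if $\Phi(u)w=0$. Take $X$ from Proposition 5.

Assign to $(w,z,y)\in X$ the token with value $Mw$ and key $\kappa(z,y)$, where $\kappa>0$ is chosen below. Let $\mathcal Q$ be the unit ball of $\mathbb R^{A'}$. The output determines $w$ and the mass determines the key, so this embeds $X$ as a compact family of states. By (1), replacing the key by zero costs at most $M\kappa\sqrt{A'}/2$.

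*Part (1): upper bounds.* Consider the $B(j+1)$ vectors

$$
\omega_{b,t}\Phi(u_{b,t})w_b\in\mathbb R^r.
$$

The header identifies at most $B+j$ positions outside which they vanish. Store the header, together with the $B+j$ linear combinations of these vectors given by a Vandermonde matrix. Any $B+j$ columns of that matrix are independent, so the decoder recovers all the vectors. By (10), the code has length at most $s+Bp+c$.

The decoder computes

$$
x_b=\sum_t\omega_{b,t}\Phi(u_{b,t})^\top\Phi(u_{b,t})w_b.
$$

Some address of weight one is not bad, so $\langle x_b,w_b\rangle>0$. By compactness, there is $\mu>0$ with $\langle x_b/|x_b|,w_b\rangle\ge\mu$ for all inputs and all $B\le B_0$. Output the token with key zero and value $M\mu x_b/|x_b|$. Its error is at most

$$
\varepsilon_0=M\sqrt{1-\mu^2}+M\kappa\sqrt{A'}/2.
$$

Choose $\kappa$ so that $\varepsilon_0<M$. Storing $w$ alone shows that $r_{\rm ind}(\varepsilon_0)\le n$.

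*Part (1): lower bound.* Suppose $E:X\to\mathbb R^{n-1}$ encodes with error below $M$. If $v$ is the decoded output at $q=0$, then $|Mw-v|<M$, and so $\langle w,v\rangle>0$ throughout the corresponding fiber. By compactness, the same $v$ works on nearby fibers.

A partition of unity now gives a continuous $g:\mathbb R^{n-1}\to\mathbb R^n$ with $\langle g\circ E,w\rangle>0$ on $X$. After a small perturbation, $g$ omits the origin. Then $w:X\to S^{n-1}$ is homotopic to a map factoring through $\mathbb R^{n-1}$, so it is null-homotopic. This contradicts Proposition 5(1).

*Part (2): the family.* Take $C=[-1,1]^n$ and a mesh $0<\Delta\le1$ with $MQa\Delta/4\le\varepsilon_0$. Let $\Phi(u)\in\mathbb R^n$ be a dither. Call $u$ bad for $w$ if at least $r$ coordinates of $w-\Phi(u)$ lie in $\Delta\mathbb Z$. This is a closed condition. Take $X$ from Proposition 5, and put

$$
L=n+A',\qquad
\Theta=\{a\,(w,\tfrac\Delta2z,\tfrac\Delta2y):(w,z,y)\in X\}.
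$$

The resulting family is homeomorphic to $X$. By (2), if $\|\hat w-w\|_\infty\le\Delta/2$, then the state with parameter $a(\hat w,0,0)$ has error at most $\varepsilon_0$. In particular, $r_{\rm ind}(\varepsilon_0)\le n$.

*Part (2): joint upper bound.* Let $\zeta(w,u)$ be the $r$-th smallest of the distances from the coordinates of $w-\Phi(u)$ to $\Delta\mathbb Z$. This function is continuous, and it vanishes exactly at bad addresses. By Proposition 5(2) and compactness, there is $0<\lambda<\Delta/2$ such that every session always has a positive weight among

$$
\omega'_{b,t}=\omega_{b,t}\big(\zeta(w_b,u_{b,t})-\lambda\big)_+.
$$

Let $\operatorname{rd}:\mathbb R\to\mathbb R$ equal $(h+\frac12)\Delta$ on $[h\Delta+\lambda,(h+1)\Delta-\lambda]$ for each integer $h$, and be linear in between. It moves no point by more than $\Delta/2$. Applying it coordinatewise, store the header and all the vectors

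$$
\omega'_{b,t}\cdot\big(1,\ \operatorname{rd}(w_b-\Phi(u_{b,t}))\big)\in\mathbb R^{1+n}.\tag{11}
$$

From any nonzero vector of session $b$, the decoder obtains

$$
\hat w_b=\operatorname{rd}(w_b-\Phi(u_{b,t}))+\Phi(u_{b,t}),
$$

which is within $\Delta/2$ of $w_b$.

When $\omega'_{b,t}>0$, all but at most $r-1$ rounded coordinates lie in $(\mathbb Z+\frac12)\Delta$. They are also bounded. So each vector (11) lies in a fixed finite union of $r$-dimensional linear subspaces, and at most $B+j$ of the vectors are nonzero.

By (10), the whole code lies in a finite union of linear subspaces of dimension at most $s+Bp+c$. A generic linear map to $\mathbb R^{2(s+Bp+c)}$ is injective on the sum of any two of these subspaces, and hence on their union. This proves the joint upper bound and the last assertion.

*Part (2): lower bound.* Let $E$ map $X$ continuously into a polyhedron of dimension less than $n$. We claim that on some fiber, some coordinate $w_i$ takes both values $\pm1$.

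Otherwise the compact sets $E(\{w_i=1\})$ and $E(\{w_i=-1\})$ are disjoint for every $i$. Choose continuous functions $g_i$ on the polyhedron equal to $1$ and $-1$ on them. Perturb $g=(g_i)$ by less than $1/2$ so that it omits the origin. The straight-line homotopy joins $w$ to $g\circ E$ through maps of pairs

$$
(X,w^{-1}\partial C)\to(\mathbb R^n,\mathbb R^n\setminus\{0\}).
$$

Since $g\circ E$ omits the origin, the generator pulls back to zero. This contradicts Proposition 5(1) and proves the claim.

By (3), every encoder into $\mathbb R^{n-1}$ therefore identifies two states at distance at least $2\varepsilon_{\rm orth}$. Its error is at least $\varepsilon_{\rm orth}$. ∎

### B. Maximal Failure of the Direct-Sum Property

For a compact metric space $\Theta$, let $\operatorname{Widim}_\varepsilon\Theta$ be the least dimension of a polyhedron to which $\Theta$ maps continuously with fibers of diameter at most $\varepsilon$. This is the dimension form of Urysohn width. Products carry the maximum metric.

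**Corollary 7 (Many sessions for the cost of one).** *Let $B\ge2$ and $\eta>0$.*

1. *Some compact family of attention states has $R_{\rm joint}\le(1+\eta)r_{\rm ind}$, with $r_{\rm ind}>0$. Hence the supremum of $G_C$ over $B$ independent sessions from one family is exactly $B$.*
2. *For every $0<\varepsilon_0<\varepsilon_{\rm orth}$, some constant-output family has $0<R_{\rm joint}(\varepsilon_0)\le(2+\eta)\,r_{\rm ind}(\varepsilon)$ for all $\varepsilon<\varepsilon_{\rm orth}$.*
3. *For every $\varepsilon>0$, some compact semialgebraic subset $\Theta$ of a cube satisfies*
$$
0<\operatorname{Widim}_1\Theta,\qquad
\operatorname{Widim}_\varepsilon\Theta^B\le(1+\eta)\operatorname{Widim}_1\Theta.
$$

*Proof.* Take $B_0=B$. Then

$$
\frac{s+Bp+c}{s+p}=\frac{j+B}{j+1}+\frac{c(j,B)}{(j+1)p}.
$$

Choosing first $j$ and then $p$ large makes this arbitrarily close to one. Theorem 6 gives (1) and (2). For (3), use the set $\Theta$ from its proof, with $a=1$ and $\Delta\le\varepsilon$. The joint encoder has fibers of diameter at most $\Delta$. Every map of $\Theta$ to a polyhedron of dimension below $s+p$ has a fiber of diameter $2$. ∎

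**Remark 1 (Physical appends).** Theorem 6(2) also holds for the unit-weight append metric of [1], with $\frac89\varepsilon_{\rm orth}$ in place of $\varepsilon_{\rm orth}$. By the proof of [1, Theorem 15(2)], that metric is at most $d_{\mathcal Q}$, gives the same topology on these histories, and loses at most a factor $8/9$ in (3).

**Remark 2 (Instability of collective width).** The family in Theorem 6(2) is within Hausdorff distance $\varepsilon_0$ of the box family with parameters in $[-a,a]^n\times\{0\}$. For $\varepsilon_0\le\varepsilon<\varepsilon_{\rm orth}$, the two families have the same single-session width $n$. The box has joint width $Bn$, whereas the perturbed family can have joint width at most $(2+\eta)n$.

## VI. Related Work, Positioning, and Scope

### A. Comparison with Earlier Results

| Earlier work | Result or idea | Relation to this paper |
|---|---|---|
| He and Yu [1] | Joint width $s+Bp$ for prescribed shared and private parameters | Theorem 6 obtains this saving without shared parameters. Theorem 1 treats unknown shared structure. |
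| Pontryagin, Boltyanskii and Dranishnikov; see [3] | Dimension is not additive under products. Large deficits are possible for different factors attached to different primes. | For identical factors, the classical deficit is at most one per additional factor. At positive error, we remove almost the entire cost of each additional factor. |
| Tsukamoto [12] | The mean dimension of a full shift over a finite-dimensional $X$ is $\dim X$ or $\dim X-1$. | That theorem lets $B\to\infty$ and then $\varepsilon\to0$. Here both are prescribed, and $B=2$ is allowed. |
| Iwase [13]; Stanley [14] | Vanishing suspensions and products of homotopy classes break additivity of Lusternik–Schnirelmann category. Stanley obtains $\operatorname{cat}(X\times X)=\operatorname{cat}X=2$. | These are the closest precedents we know for killing an obstruction in a product. Our collapse concerns metric widths of arbitrarily large size and any number of factors. |
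| Ostrand [15]; Balitskiy and Berdnikov [16] | Staggered covers and complementary skeleta | These ideas underlie our time sharing and our use of $j+1$ grid codes. |
| Liberty, Andoni and Kleiner [17]; Cohen [18]; Chen et al. [19] | Coreset and bit bounds for one attention history | They measure different resources. |

The homology calculation in Step 1 of Lemma 2 is classical; see Porter [20]. The new ingredients are Proposition 3 and its conversion, through (7), into a saving of a large fraction of the width. We know of no earlier example in which the width of a square is close to the arbitrarily large width of one factor.

### B. Boundaries, Open Problems, and Conclusion

**Boundaries.** The collapse does not extend to bits. A separated set of size $P$ in $\mathcal F$ gives one of size $P^B$ in $\mathcal F^B$, so bit complexity is additive up to a factor of two in the tolerance. The tolerance in Theorem 6(1) may be very close to $M$. Theorem 6(2) removes that restriction at the cost of the factor two in (9).

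**Open problems.** We do not know whether that factor can be removed. Our families are also not convex. It remains open whether convex families of states satisfy a direct-sum theorem up to constant factors.

**Conclusion.** To first order in the number of sessions, every exchangeable collective model costs the same as its hardest independent submodels. Independent sessions, in turn, can show almost the full gain of identical ones. A large collective gain in continuous coordinates therefore does not by itself show that the sessions share information.

## References

[1] J. He and D. Yu, "Append-observational geometry and nonlinear widths of softmax attention states," arXiv:2611.38381, 2026.

[2] R. DeVore, R. Howard, and C. Micchelli, "Optimal nonlinear approximation," *Manuscripta Math.* 63, 1989.

[3] A. N. Dranishnikov, "Cohomological dimension theory of compact metric spaces," *Topology Atlas Invited Contributions* 6, 2001; arXiv:math/0501523.

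[4] H. Toda, "$p$-primary components of homotopy groups IV," *Mem. Coll. Sci. Univ. Kyoto Ser. A* 32, 1959.

[5] G. Nishida, "The nilpotency of elements of the stable homotopy groups of spheres," *J. Math. Soc. Japan* 25, 1973.

[6] T. Goodwillie, "Calculus III: Taylor series," *Geom. Topol.* 7, 2003.

[7] B. Johnson, "The derivatives of homotopy theory," *Trans. Amer. Math. Soc.* 347, 1995.

[8] G. Arone and M. Mahowald, "The Goodwillie tower of the identity functor and the unstable periodic homotopy of spheres," *Invent. Math.* 135, 1999.

[9] M. Crabb and I. James, *Fibrewise Homotopy Theory*. Springer, 1998.

[10] J. P. May, "Fibrewise localization and completion," *Trans. Amer. Math. Soc.* 258, 1980.

[11] G. Bredon, *Introduction to Compact Transformation Groups*. Academic Press, 1972.

[12] M. Tsukamoto, "Mean dimension of full shifts," *Israel J. Math.* 230, 2019; arXiv:1712.03050.

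[13] N. Iwase, "Ganea's conjecture on Lusternik–Schnirelmann category," *Bull. London Math. Soc.* 30, 1998.

[14] D. Stanley, "On the Lusternik–Schnirelmann category of maps," *Canad. J. Math.* 54, 2002.

[15] P. Ostrand, "Dimension of metric spaces and Hilbert's problem 13," *Bull. Amer. Math. Soc.* 71, 1965.

[16] A. Balitskiy and A. Berdnikov, "Waist of maps measured via Urysohn width," *Trans. Amer. Math. Soc.* 375, 2022.

[17] E. Liberty, A. Andoni, and E. Kleiner, "Nearly optimal attention coresets," arXiv:2605.05602, 2026.

[18] O. I. Cohen, "Query-oblivious coresets for softmax attention: Improved bounds and efficient constructions," arXiv:2609.06327, 2026.

[19] J. Y. Chen, Y. Feng, P. Indyk, M. Kapralov, E. Kochetkova, and B. Prokhorov, "Towards tight bounds for streaming attention," arXiv:2606.07205, 2026.

[20] G. J. Porter, "The homotopy groups of wedges of suspensions," *Amer. J. Math.* 88, 1966.
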